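# Web Service Composition beyond Forward Effects: A Dichotomy for Fixed-Arity Clause Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

Web service composition (WSC) can be cast as planning, with ontology axioms as integrity constraints and service calls as belief updates. Hoffmann, Bertoli, Helmert, and Pistore (2009) showed that checking a plan is then $\Pi_2^p$-complete, and that it is coNP-complete under *forward effects*. These results, like ours, assume fixed arity. The coNP bounds also assume that every action is consistent with the ontology. Forward effects rule out domain, range, and transitivity axioms, as well as any change to existing facts.

We extend the coNP bound to *confined effects*, a case recognizable in polynomial time. It contains all forward effects tasks, all tasks with Horn or two-literal constraints, and tasks that belong to none of these classes. We then show that restrictions by clause schemas cannot go further. For every language of sorted clause schemas and permitted effects, either all its tasks have confined effects, or plan checking is $\Pi_2^p$-complete and bounded plan existence is $\Sigma_3^p$-complete.

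Finally, given a plan length bound and a set of consistent actions, we compile confined effects into conformant planning, in polynomial time and with linear plan growth. The earlier compilation covered only a sub-case of forward effects. For the hard languages, even polynomial plan growth is impossible unless the polynomial hierarchy collapses.

## 1. Introduction

A semantic web service is described by its inputs, outputs, preconditions, and effects, so composing services is a natural application of AI Planning. The descriptions refer to an ontology whose axioms must hold in every state. A service call therefore has ramifications, and the state after the call is determined by minimal change. Minimality is costly: it raises plan checking one level in the polynomial hierarchy above the problems that conformant planners handle.

Hoffmann et al. (2009) avoid this cost through *forward effects*, under which a call can influence only facts that mention one of its outputs. Consider a virtual travel agency with a service that takes a seat $x$ and outputs a ticket $y$ with $\mathit{ticketFor}(y,x)$. Forward effects permit arbitrarily complex fare regulations on tickets. They do not permit the axiom $\mathit{ticketFor}(y,x)\Rightarrow \mathit{booked}(x)$, because it changes a fact about the seat.

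This change is harmless, however, provided its consequences never reach the fare regulations. We make that observation precise with a graph that records which literals can force which others. A task has *confined effects* if changes to existing facts cannot interact with a clause that, together with cycles of the graph, can simulate a three-literal disjunction. For fixed arity and consistent actions, we prove the following.

- Under confined effects, plan checking is coNP-complete and bounded plan existence is $\Sigma_2^p$-complete, just as under forward effects (Theorem 1).
- Every language of clause schemas is either confined or as hard as unrestricted WSC (Theorem 2). This classifies all combinations of the axiom types discussed by Hoffmann et al. (Corollary 1).
- Given a length bound, confined effects compile into conformant planning with linear plan growth (Theorem 3). The other languages have no compilation with polynomial growth unless $\Sigma_2^p=\Pi_2^p$ (Theorem 4). For forward effects, a finite action set suffices and no length bound is needed (Theorem 5).

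Section 2 gives background and Section 3 fixes the formalism. Section 4 introduces confined effects, Section 5 establishes the dichotomy, and Section 6 treats compilation. Sections 7 and 8 discuss related work and limitations. The lower bounds are sketched in the text and proved in Appendix A.

## 2. Background

### 2.1 Forward Effects

A task has forward effects if every effect literal contains an output variable and, within each constraint, all literals have the same set of variables. Hoffmann et al. (2009) obtain the following completeness results for fixed arity (their Theorems 1, 2, 4, and 5).

| | Plan checking | Bounded plan existence |
|---|---|---|
| Unrestricted WSC | $\Pi_2^p$ | $\Sigma_3^p$ |
| Forward effects | coNP | $\Sigma_2^p$ |

They also show that unbounded plan existence is undecidable for forward effects (their Theorem 6). Their compilation into conformant planning (their Theorems 7 and 8) requires *strictly* forward effects, which mention no input variable. It is proved complete for plans that use one tuple of output constants per operator.

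### 2.2 Tractable Clause Sets

The q-Horn formulas of Boros, Crama, and Hammer (1990) generalize Horn and two-literal formulas. Their satisfiability is decided by Horn propagation followed by 2-SAT. Boros, Hammer, and Sun (1994) recognize them from the strongly connected components of an implication graph, building on Aspvall, Plass, and Tarjan (1979). The obstruction is a clause with three literals that share a component with their complements.

We borrow both the obstruction and the algorithm. Our ontologies need not be q-Horn, so the task is to determine exactly where the obstruction matters for an update.

## 3. Formalizing WSC

We use the formalism of Hoffmann et al. (2009).

### 3.1 Syntax

A *task* is a tuple $(\mathcal P,\Phi,\mathcal O,C_0,\phi_0,\phi_G)$. Here $\mathcal P$ is a set of predicates, and $C_0$ is a set of constants containing all those that the task mentions. The constraints $\Phi$ are universally quantified clauses without equality or function symbols, in which every quantified variable occurs. We treat a clause as a list, so one literal may occupy several *positions*. The formula $\phi_0$ is a conjunction of ground literals. The goal $\phi_G$ is an existentially quantified conjunction of literals.

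An operator in $\mathcal O$ has input variables, output variables, a precondition over the inputs, and an effect over both. Preconditions and effects are conjunctions of literals. An *action* $a$ instantiates the inputs with constants $C_a$ and the outputs with distinct constants $E_a$. We take $E_a$ to be disjoint from $C_0\cup C_a$, since otherwise $a$ is never applicable.

*Fixed arity* means that a constant bounds the arity of predicates and the number of variables in each clause, each operator, and the goal.

### 3.2 Semantics

A *state* $s$ is a model of $\Phi$ over a finite set of constants $C_s\supseteq C_0$. It is *initial* if $C_s=C_0$ and $s\models\phi_0$. An action $a$ is *applicable* in $s$ if $C_a\subseteq C_s$, $E_a\cap C_s=\emptyset$, and $s\models \mathrm{pre}_a$.

In that case, the atoms over $C_s$ are *old*, and the other atoms over $C_s\cup E_a$ are *new*. A *candidate* is a model of $\Phi\wedge\mathrm{eff}_a$ over $C_s\cup E_a$. We write $J'<_sJ$ if the old atoms changed by $J'$ form a proper subset of those changed by $J$. Following Winslett (1988), the *outcomes* of $a$ in $s$ are the $<_s$-minimal candidates. An action that is not applicable leaves the state as it is.

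We often use *cloning*. Let $I\models\Phi$ over $C$, and let $g:C'\to C$ fix $C_0$ pointwise. Giving each atom $P(\bar c)$ the value $I(P(g(\bar c)))$ yields a model of $\Phi$ over $C'$, because $g$ maps clause instances to clause instances.

An action is *consistent* if $\Phi\wedge\mathrm{eff}_a$ has a model over a nonempty set containing $C_0\cup C_a\cup E_a$. By cloning, it then has an outcome whenever it is applicable. A *plan* is a sequence of consistent actions all of whose executions from initial states end in a state satisfying $\phi_G$.

*Plan checking* asks whether a given sequence of consistent actions is a plan. Consistency itself is an NP test, which the coNP bound of Hoffmann et al. also leaves out. *Bounded plan existence* asks whether there is a plan of length at most $b$, with $b$ in unary.

## 4. Confined Effects

We first define the case and describe its semantics. We then consider its modeling power and its complexity.

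### 4.1 $\mathcal{WSC}|_{conf}$ and its Semantics

Fix two symbols $\mathsf o$ and $\mathsf n$, standing for an old and a new constant. An *abstract instance* of a clause replaces every constant by $\mathsf o$, and each variable by $\mathsf o$ or $\mathsf n$. A literal over $\{\mathsf o,\mathsf n\}$ is new if it mentions $\mathsf n$, and old otherwise. An instance is *mixed* if it contains literals of both kinds.

The vertices of the *ramification graph* are the literals over $\{\mathsf o,\mathsf n\}$. There is an edge $\neg l\to l'$ whenever $l$ and $l'$ occupy different positions of an abstract instance. Intuitively, falsifying $l$ may force $l'$. Note that $u\to v$ is an edge iff $\neg v\to\neg u$ is. We distinguish three kinds of literals.

- A *seed* is a literal of a mixed instance, or an effect literal without output variables in which all arguments have been replaced by $\mathsf o$.
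- A literal is *affected* if it is a seed or is reachable from one.
- A literal is *ambivalent* if it and its negation are reachable from each other.

**Definition 1** *A task has* confined effects *iff no abstract instance has three positions holding literals that are both affected and ambivalent. The class of these tasks is $\mathcal{WSC}|_{conf}$.*

For fixed arity the graph has polynomial size, so the definition can be tested in polynomial time.

Let $a$ be applicable in $s$, and let $h$ map $C_s$ to $\mathsf o$ and $E_a$ to $\mathsf n$. We call a ground literal affected or ambivalent if its image under $h$ is. An atom is *rigid* if neither it nor its negation is affected. The next lemma holds for every task. It shows that a minimality test never needs to vary rigid atoms, even new ones.

**Lemma 1 (Rigid Atoms)** *A candidate $J$ is an outcome of $a$ in $s$ iff*

1. *$J$ agrees with $s$ on all rigid old atoms, and*
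2. *no candidate $J'<_sJ$ agrees with $J$ on all rigid atoms.*

**Proof:** We begin with an exchange argument. Let $Z$ be either the set of old atoms or the set of new atoms. Let $A\models\Phi$, and let $B$ be an assignment to $Z$ satisfying all clause instances that lie within $Z$. Obtain $A[B]$ from $A$ by *resetting* to false every unaffected literal over $Z$ that is true in $A$ and false in $B$.

We claim that $A[B]\models\Phi$. Suppose some instance is false in $A[B]$. It contains a literal $l$ that was reset. Since $l$ is unaffected, the instance is not mixed, so it lies within $Z$. Hence it has a literal $l'$ true in $B$, necessarily at another position. As $l'$ is false in $A[B]$, the literal $\neg l'$ is true in $A$, is false in $B$, and was not reset. So $\neg l'$ is affected. The edge $h(\neg l')\to h(l)$ then makes $l$ affected, a contradiction.

Now let $J$ be an outcome. Condition 2 is immediate. For condition 1, take $Z$ to be the old atoms. Old effect literals are affected and hence never reset, so $J[s]$ is a candidate. By minimality nothing was reset, so no rigid old atom has changed.

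Conversely, assume condition 1, and let $A<_sJ$ be a candidate. Take $Z$ to be the new atoms. Then $A[J]$ is a candidate, since $A$ and $J$ both satisfy the effect. It has the same old part as $A$, so $A[J]<_sJ$. It agrees with $J$ on rigid new atoms by construction, and on rigid old atoms because neither $J$ nor $A$ changes them. Thus condition 2 fails. □

### 4.2 Modeling Power

A forward effects task has no seeds, so it has confined effects. All its atoms are rigid, and Lemma 1 says that the outcomes are the candidates that change no old atom. This recovers Lemma 1 of Hoffmann et al.

With Horn constraints, negative literals reach only negative literals, so nothing is ambivalent. With two-literal constraints, no instance has three positions. Both cases are confined for arbitrary effects. The next example combines features of the Horn and forward cases.

**Example 1** *A travel agency has an arbitrary set of clauses over fare concepts $F_1(x),\dots,F_k(x)$, together with these axioms:*

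- $F_i(x)\Rightarrow\mathit{document}(x)$ *(subsumption)*
- $\mathit{ticketFor}(y,x)\Rightarrow\mathit{document}(y)$ *(domain)*
- $\mathit{ticketFor}(y,x)\Rightarrow\mathit{booked}(x)$ *(range)*
- $\neg\mathit{booked}(x)\vee\neg\mathit{vacant}(x)$ *(exclusion)*
- $\mathit{connects}(x,y)\wedge\mathit{connects}(y,z)\Rightarrow\mathit{connects}(x,z)$ *(transitivity)*

*Booking outputs a ticket $y$ with $\mathit{ticketFor}(y,x)$ and some fare literals on $y$. Canceling has no output and makes $\mathit{vacant}(x)$ true. Both services change existing facts through the axioms.*

*Every affected literal is a literal of connects, booked, or vacant, a negative ticketFor literal, or a positive document literal. The negative ones among them reach only negative literals, so none is ambivalent. The task therefore has confined effects, although its fare clauses can encode any CNF formula.*

### 4.3 Computational Properties

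**Theorem 1 (Plan Checking and Plan Existence in $\mathcal{WSC}|_{conf}$)** *For tasks with confined effects and fixed arity, one can decide in polynomial time whether $J$ is an outcome of $a$ in $s$. Checking plans of consistent actions is coNP-complete, and bounded plan existence is $\Sigma_2^p$-complete.*

**Proof:** It is easy to test that $J$ is a candidate and satisfies condition 1 of Lemma 1. For condition 2, consider in turn each old atom $p$ that $J$ changes. Give $p$ its value in $s$. Give all rigid atoms and all unchanged old atoms their values in $J$. Simplify the grounding of $\Phi\wedge\mathrm{eff}_a$ accordingly. Condition 2 fails iff one of the resulting formulas is satisfiable.

An ambivalent literal whose atom is not rigid is affected. By Definition 1, each simplified clause thus has at most two ambivalent positions. We show that the q-Horn algorithm applies.

Number the strongly connected components of the graph in topological order, and let $f(l)$ be the number of the component of $h(l)$. Put $d(l)=f(l)-f(\neg l)$. Then $d(\neg l)=-d(l)$, and $d(l)=0$ iff $l$ is ambivalent. If $l$ and $l'$ occupy different positions of a clause, then $f(\neg l)\le f(l')$ and $f(\neg l')\le f(l)$, so
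$$d(l)+d(l')\ge 0 .$$
Call $l$ *heavy* if $d(l)<0$ and *light* if $d(l)>0$. In a clause with a heavy literal, all other literals are light.

The clauses without ambivalent literals are therefore Horn when heavy literals are read as positive. If they are unsatisfiable, we are done. Otherwise, fix their least model on the non-ambivalent atoms. This choice is optimal for the remaining clauses, since those have no heavy literals. What is left is a 2-SAT instance.

A failing execution can now be guessed and verified in polynomial time, so plan checking is in coNP. For bounded plan existence, guess the actions along with models witnessing their consistency, and then check the plan. The lower bounds are part of Theorem 2. □

## 5. The Limit of Confined Effects

Ontology formalisms are commonly specified by listing the permitted forms of axioms. We show that confined effects cannot be extended by any specification of the following kind.

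### 5.1 Languages

**Definition 2** *A* language *$\Gamma$ consists of:*

- *finitely many* sorts*, each with an arity;*
- *a set of* schemas*, which are clauses with a bounded number of variables, written with sorts in place of predicates and $*$ in place of constants;*
- *a set $B$ of signed sorts.*

*A task is* over $\Gamma$ *if sorts of matching arity can be given to some of its predicates so that two conditions hold. First, each constraint arises from a schema by replacing, independently, each occurrence of a sort with a predicate of that sort and each $*$ with a constant. Second, each effect literal without output variables has its signed sort in $B$.*

For example, with a unary sort $\mathsf C$, the schema $\neg \mathsf C(x)\vee \mathsf C(x)$ permits all subsumption axioms. For each arity bound, unrestricted WSC is a language, and so are forward effects. When discussing $\Gamma$, we take the arity bound to be at least 2 and large enough for its sorts and schemas.

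The ramification graph of $\Gamma$ is defined by reading sorts as predicates. Each member of $B$, applied to $(\mathsf o,\dots,\mathsf o)$, counts as a seed. We call $\Gamma$ *confined* if it satisfies the condition in Definition 1.

Replacing predicates by their sorts preserves instances, edges, seeds, and negation. So every task over a confined language has confined effects. Conversely, every task with confined effects is over a confined language: use its own predicates as sorts, its clauses as schemas, and its output-free effect literals to define $B$.

### 5.2 The Dichotomy

**Theorem 2 (Dichotomy)** *Let $\Gamma$ be a language, and consider tasks over $\Gamma$ with fixed arity.*

1. *If $\Gamma$ is confined, then checking plans of consistent actions is coNP-complete, and bounded plan existence is $\Sigma_2^p$-complete.*
2. *Otherwise, these problems are $\Pi_2^p$-complete and $\Sigma_3^p$-complete, respectively.*

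**Proof Sketch:** If $\Gamma$ is not confined, some seed reaches an instance with three ambivalent positions. Copies of this instance, joined along cycles of the graph, simulate any 3-CNF formula.

If the seed can be chosen old, we place the formula on old atoms, where an effect triggers a hard minimization. Otherwise, the positions used in the simulation must contain all variables of their schemas, which separates old atoms from new ones. We then place the formula on new atoms, and arrange that an old fact must change only if the formula is unsatisfiable. The full proof is in Appendix A. □

Unless $\mathrm{coNP}=\Pi_2^p$, the tasks with confined effects are therefore *exactly* the tasks that belong to some language with plan checking in coNP.

We illustrate the theorem on the axiom types considered by Hoffmann et al., with a concept sort $\mathsf C$ and a binary relation sort $\mathsf R$. Besides the five types in Example 1, these are symmetry, irreflexivity, and *covering*. A covering axiom has the form $\neg \mathsf C(x)\vee \mathsf C(x)\vee\dots\vee \mathsf C(x)$, with at least two positive literals.

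**Corollary 1 (Standard Axiom Types)** *A language built from these eight axiom types falls under case 2 of Theorem 2 iff it permits covering, exclusion, and at least one of the following: domain axioms, range axioms, or concept effects without output variables.*

**Proof:** Negative $\mathsf R$-literals reach only negative $\mathsf R$-literals, so no $\mathsf R$-literal is ambivalent. Only covering has three concept positions. Without exclusion, positive concept literals reach only positive concept literals. Without the three listed features, no concept literal is affected. So all conditions are necessary.

Conversely, covering gives the edge $\neg \mathsf C(\mathsf o)\to \mathsf C(\mathsf o)$, and exclusion gives the reverse edge. Each listed feature makes one of these two literals a seed. □

## 6. Compilation to Initial State Uncertainty

Our target formalism is that of Hoffmann et al. A *conformant task* is propositional, with a CNF initial formula and a conjunctive goal. Each action has a conjunctive precondition and a deterministic effect, and does nothing where its precondition is false.

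Since plan existence is undecidable, some bound must be supplied. We assume a given finite set $\mathcal A$ of consistent actions. Up to renaming, all plans of length at most $b$ are covered by the consistent actions over $C_0$ and $O(b)$ further constants. There are polynomially many such actions, and they can be found with one SAT test per action.

### 6.1 Confined Effects

We let the initial state hide a complete execution, and let the plan dispose of the executions that belong to other action sequences. Hiding action outcomes in the initial state is a known device (e.g., Albore, Ramírez, & Geffner, 2010). Theorem 1 is what makes it available here.

**Theorem 3 (Compilation of $\mathcal{WSC}|_{conf}$)** *Given a task with confined effects and fixed arity, a set $\mathcal A$ of consistent actions, and $b$ in unary, one can construct in polynomial time a conformant task with the following properties.*

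1. *From each of its plans, one can read off an original plan over $\mathcal A$ of length at most $b$.*
2. *Each original plan over $\mathcal A$ of length $m\le b$ yields a compiled plan of length $2m+3$.*

**Proof:** Propositions $\mathit{sel}_{t,a}$ encode a word of length $b+1$, consisting of at most $b$ actions from $\mathcal A$ followed by copies of a symbol $\mathit{stop}$. Further propositions encode an execution of these actions from an initial state. The proposition $\mathit{Won}$ says whether this execution ends in a goal state.

By Theorem 1, the correctness of such an encoding can be tested in polynomial time. The usual translation of circuits into clauses therefore gives a CNF formula, with auxiliary propositions, whose models project onto exactly the correct encodings. The initial formula adds that $\mathit{at}_0$ is true, and that all other $\mathit{at}_t$, all $\mathit{did}_{t,a}$, and $\mathit{Goal}$ are false. The goal is $\mathit{Goal}$. The actions are as follows.

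| Action | Precondition | Effect |
|---|---|---|
| $\mathit{do}_{t,a}$, for $1\le t\le b$, $a\in\mathcal A$ | $\mathit{at}_{t-1}$ | $\neg \mathit{at}_{t-1}\wedge \mathit{at}_t\wedge \mathit{did}_{t,a}$ |
| $\mathit{do}_{t,\mathit{stop}}$, for $1\le t\le b+1$ | $\mathit{at}_{t-1}$ | $\neg \mathit{at}_{t-1}\wedge \mathit{did}_{t,\mathit{stop}}$ |
| $\mathit{miss}_{t,a}$, for each $\mathit{do}_{t,a}$ above | $\mathit{did}_{t,a}\wedge\neg \mathit{sel}_{t,a}$ | $\mathit{Goal}$ |
| $\mathit{finish}$ | $\mathit{Won}$ | $\mathit{Goal}$ |

In a compiled plan, the same *do* actions fire in every world. They spell a sequence $\pi$, possibly followed by $\mathit{stop}$. Each execution of $\pi$ is encoded by some initial world. No *miss* action fires in that world, so $\mathit{Won}$ holds there. Hence $\pi$ is a plan.

Conversely, given a plan $\pi$ of length $m$, apply the $m+1$ *do* actions spelling $\pi$ and $\mathit{stop}$, the corresponding *miss* actions, and $\mathit{finish}$. In a world that selects $\pi$, $\mathit{finish}$ fires. In every other world, a *miss* action fires. □

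**Theorem 4 (No Compilation beyond Confined Effects)** *Let $\Gamma$ be a language that is not confined. Suppose a polynomial-time map takes a fixed-arity task over $\Gamma$, together with $\mathcal A$ and $b$ as above, to a conformant task such that:*

1. *the conformant task is solvable only if the original task is;*
2. *it has a plan of length polynomial in the input size whenever the original task has a plan over $\mathcal A$ of length at most $b$.*

*Then $\Sigma_2^p=\Pi_2^p$.*

**Proof:** Lemmas 2 and 3 in Appendix A turn a formula $\forall X\exists Y\psi$ into a task over $\Gamma$ and a sequence $\pi$. If the formula is true, $\pi$ is a plan. Otherwise the task has no plan at all. Compile this task, taking $\mathcal A$ and $b$ from $\pi$. The formula is true iff the conformant task has a plan within the polynomial bound, which is a $\Sigma_2^p$ question. □

### 6.2 Forward Effects

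For forward effects there is a more direct compilation, which keeps the original actions and needs no length bound. The idea is to leave the properties of future constants unknown, and to count a world that violates the ontology as solved.

Let $C$ consist of $C_0$ and the constants of $\mathcal A$. The propositions are the atoms over $C$, a proposition $\mathit{Ex}(c)$ for each $c\in C$, and the goal proposition $\mathit{Goal}$.

- Initially, $\phi_0$ holds, $\mathit{Goal}$ is false, and $\mathit{Ex}$ holds exactly on $C_0$.
- Each $a\in\mathcal A$ keeps its precondition and effect. It additionally requires $\mathit{Ex}$ on its inputs and $\neg\mathit{Ex}$ on its outputs, and it sets $\mathit{Ex}$ on its outputs.
- There is a *goal action* for each instance over $C$ of the goal conjunction, and for the negation of each instance of a constraint. It requires that conjunction and $\mathit{Ex}$ on the substituted constants, and it sets $\mathit{Goal}$.

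**Theorem 5 (Compilation of Forward Effects)** *For a forward effects task with fixed arity and a finite set $\mathcal A$ of consistent actions, this compilation takes polynomial time. Deleting the goal actions from a compiled plan gives an original plan. Appending all goal actions to an original plan over $\mathcal A$ gives a compiled plan.*

**Proof:** The time bound follows from fixed arity. The *visible part* of a world is its restriction to the constants satisfying $\mathit{Ex}$. Every effect literal of an action in $\mathcal A$ mentions an output, so atoms never change once they are visible.

Take a compiled plan and an execution $s_0,\dots,s_m$ of its non-goal actions in the original task. By Section 4.2, each state extends the previous one. Run the compiled plan from an initial world that agrees with $s_m$ on the atoms over $C_{s_m}$. By induction, the visible parts are $s_0,\dots,s_m$. None violates $\Phi$, so $\mathit{Goal}$ is reached through an instance of $\phi_G$ true in some $s_i$. That instance is still true in $s_m$.

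Conversely, run an original plan in any compiled initial world. If the last visible part violates $\Phi$, a goal action applies. Otherwise all visible parts satisfy $\Phi$, being restrictions of the last one. By Section 4.2 they form an execution of the plan. The last one therefore satisfies $\phi_G$, and again a goal action applies. □

This removes both strictness and the limit of one output tuple per operator from Theorems 7 and 8 of Hoffmann et al.

## 7. Related Work

Eiter and Gottlob (1992) show that inference after a Winslett update is $\Pi_2^p$-complete, and coNP-complete for Horn formulas. Their Horn case and the forward effects of Hoffmann et al. (2009) are the closest predecessors of Theorem 1. The former restricts all clauses, while the latter forbids all change. Lemma 1 is what allows us to combine the two. Creignou, Ktari, and Papini (2018) study a different question, namely how to keep the result of an update within a propositional fragment.

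Classifications of minimal-model reasoning are known for propositional circumscription (Kirousis & Kolaitis, 2004) and disjunctive logic programs (Truszczyński, 2011). Ben-Eliyahu and Dechter (1994) use dependency graphs to obtain easier cases. These settings have no object creation. In ours, one quantified clause has old, new, and mixed instances, and a language can be on the easy side although its satisfiability problem is NP-hard.

Later work compiles planning with description logic ontologies into PDDL, for Horn ontologies (Borgwardt et al., 2022) and for variants of DL-Lite under coherence update semantics (Borgwardt, Nhu, & Röger, 2025, 2026). There an action has a unique result, whereas we keep all minimal changes under disjunctive constraints. Corrêa, De Giacomo, Helmert, and Rubin (2024) study object creation in classical planning, without belief update.

## 8. Discussion

For fixed arity and consistent actions, confined effects mark the boundary of coNP plan checking among schema languages. The same boundary governs length-bounded compilation into conformant planning with polynomial plan growth. Both statements assume that the polynomial hierarchy does not collapse.

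The lower bounds concern whole languages. An individual task outside $\mathcal{WSC}|_{conf}$ may still be easy, for example because its preconditions already guarantee all domain and range restrictions. Exploiting preconditions is a natural next step. We have also not evaluated the compilations empirically. That of Theorem 5 retains the original actions, and seems the better starting point for heuristic planners.

## Appendix A. Proofs

We prove Theorem 2. Lemma 2 reduces the problem to the construction of a single hard update, and Lemma 3 supplies that update. Throughout, $C_0=\{\mathsf o\}$, and $\mathsf n$ serves as an output constant.

Let $X$ be a set of Boolean variables, some of whose assignments are designated as *failing*. An *encoding* over $\Gamma$ consists of:

- constraints $\Phi$ over $\Gamma$ and a conjunction $\phi_0$ that admit an initial state;
- a consistent effect $\mathrm{eff}$ with output $\mathsf n$, permitted by $\Gamma$;
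- a set $G$ of conjunctions of old literals;
- an old literal $\hat\lambda$ for each literal $\lambda$ over $X$.

An outcome of $\mathrm{eff}$ in an initial state is *bad* if it falsifies every member of $G$. We require two properties.

**(a)** For each failing $\alpha$, some bad outcome satisfies $\hat\lambda$ for all $\lambda$ true under $\alpha$.

**(b)** For each bad outcome, some failing $\alpha$ satisfies all $\lambda$ for which $\hat\lambda$ holds in that outcome.

**Lemma 2** *Given an encoding over $\Gamma$ and $W\subseteq X$, one can construct in polynomial time a task over $\Gamma$ and a unary bound $b$ such that a plan of length at most $b$ exists iff some assignment to $W$ has no failing extension. For $W=\emptyset$, one also obtains a sequence $\pi$ of consistent actions. If no assignment fails, then $\pi$ is a plan. Otherwise no plan of any length exists.*

**Proof:** Let $W=\{\xi_1,\dots,\xi_m\}$, $L=m+|G|+2$, and $b=(m+1)L-1$. Add unary *markers* $M_0,\dots,M_m$, $T_{\lambda,j}$, and $D$, which have no sort and are initially false. The goal is $\exists x,x':M_m(x)\wedge D(x')$. Each operator has one output $y$, and all except *start* have one input $x$. Below, $g\in G$, $\lambda\in\{\xi_i,\neg\xi_i\}$, and $1\le j\le L$.

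| Operator | Precondition | Effect |
|---|---|---|
| $\mathit{start}$ | none | $\mathrm{eff}$ with $y$ for $\mathsf n$, and $M_0(y)$ |
| $\mathit{report}_g$ | $M_0(x)\wedge g$ | $D(y)$ |
| $\mathit{step}_{\lambda,j}$ | $M_{i-1}(x)$ if $j=1$, else $T_{\lambda,j-1}(x)$ | $T_{\lambda,j}(y)$, and also $M_i(y)$ if $j=L$ |
| $\mathit{escape}_\lambda$ | $T_{\lambda,L}(x)\wedge\neg\hat\lambda$ | $D(y)$ |

The long chains make it too costly to choose both values of a variable, an idea taken from Theorem 5 of Hoffmann et al.

All actions are consistent, since markers occur in no constraint. Only the first firing of *start* can change an old atom. Indeed, for the other operators, cloning $\mathsf o$ and setting the markers gives a candidate without changes. For a later *start*, cloning the output of the first one does so.

Suppose an assignment $\omega$ to $W$ has no failing extension. Using fresh outputs and the evident inputs, apply *start*, the $m$ step chains for the literals of $\omega$, their $m$ escapes, and all reports. This takes $b$ actions. If the outcome of *start* is not bad, a report fires. If it is bad, the assignment given by (b) does not extend $\omega$. Then $\hat\lambda$ is false for some literal $\lambda$ of $\omega$, and its escape fires. So the sequence is a plan. For $m=0$, this sequence is $\pi$.

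Conversely, take a plan of length at most $b$. Let $\Lambda$ be the set of literals $\lambda$ for which all $L$ operators $\mathit{step}_{\lambda,j}$ occur in it. Then $|\Lambda|\le m$. Call an execution *frugal* if markers are true only where an effect demands it. Frugal executions exist, and they must reach $M_m$. Hence $\Lambda$ contains a literal of each $\xi_i$, and is an assignment to $W$.

Suppose $\Lambda$ has a failing extension $\alpha$. The first action to fire must be *start*, since all others need a marker. Choose the initial state and the outcome of that action according to (a), and continue frugally. No report fires, because the outcome is bad. An escape could fire only for $\lambda\in\Lambda$, but then $\hat\lambda$ is true. So $D$ never becomes true, a contradiction. For $m=0$, this argument does not use the length bound. □

**Lemma 3** *Let $\Gamma$ be a language that is not confined. Given a 3-CNF formula $\psi(X,Y)$, call $\alpha$ failing if $\psi(\alpha,Y)$ is unsatisfiable. Then an encoding over $\Gamma$ can be constructed in polynomial time.*

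**Proof:** Call an abstract instance *critical* if three of its positions hold ambivalent literals. Call a literal *dangerous* if it reaches an ambivalent literal of a critical instance. By assumption there is a dangerous seed $u$. Choose it to be old if possible, and let $K$ be a critical instance witnessing that it is dangerous.

The ambivalent literals of $K$ lie in one strongly connected component $S$, because each reaches its own negation, which has an edge to the others. The component $S$ is closed under negation. Fix three ambivalent positions of $K$, and let $v$ be the literal at one of them.

Replacing $\mathsf n$ by $\mathsf o$ everywhere is called *collapsing*. It preserves instances, edges, and negation, so it preserves ambivalence and danger.

*Copies and links.* The *type* of a ground literal over $\{\mathsf o,\mathsf n\}$ is obtained by replacing its predicate with its sort. Every constraint we create is a *copy* of a chosen abstract instance. To form it, we take the underlying schema, put $\mathsf o$ for $*$, and put designated predicates at some positions. Each other position gets its own fresh *padding* predicate. A *padding literal* is a ground literal of such a predicate, with the sign it has in its clause.

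The *live instance* of the copy uses the variable assignment of the chosen abstract instance. Each non-padding predicate will occur in live instances with only one argument tuple, which defines its *live atom*. The *skeleton* of a copy is the propositional clause obtained by dropping all arguments and all padding. When its padding literals are false, the live instance says exactly that the live atoms satisfy the skeleton. The all-$\mathsf o$ instance says the same of the old atoms.

Let $p$ and $q$ be live literals, and take a nonempty walk from the type of $p$ to the type of $q$. A *link* from $p$ to $q$ introduces a fresh live literal for each inner vertex of the walk, with that vertex as its type. For each edge, it adds a copy of an instance inducing that edge. The skeletons form a chain of implications $p\Rightarrow\dots\Rightarrow q$.

*The gadget.* Let $\theta$ be a 3-CNF formula, with literals repeated so that each clause has exactly three. Represent each variable by a fresh live literal of type $v$, for which we use the same name. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, add a copy of $K$ with fresh live literals $k_1,k_2,k_3$ at the three fixed positions. Add links from $k_i$ to $\lambda_i$ and back. The necessary walks exist within $S$.

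The skeletons make each non-padding predicate of this *gadget* equivalent to a literal of $\theta$. Their models correspond exactly to the models of $\theta$, and we identify the two. Only a fixed set of walks is needed, so the size is linear in $\theta$.

**Case 1: $u$ is old.** By collapsing, we may take $K$ and all instances used in links to be all-$\mathsf o$ instances. Then all live atoms are old.

We use the saturation technique of Eiter and Gottlob (1995). The variables of $\theta$ are those of $X$, two variables $t$ and $w$, and a set $Z$. The set $Z$ contains $z_\lambda$ for each literal $\lambda$ over $X\cup Y$, and $z_\kappa$ for each clause $\kappa$ of $\psi$. The clauses are:

- $t\Rightarrow z_y\vee z_{\neg y}$, for $y\in Y$;
- $t\wedge\lambda\Rightarrow z_\lambda$, for literals $\lambda$ over $X$;
- $z_{\neg\lambda_1}\wedge z_{\neg\lambda_2}\Rightarrow z_\kappa$ and $z_\kappa\wedge z_{\neg\lambda_3}\Rightarrow w$, for $\kappa=\lambda_1\vee\lambda_2\vee\lambda_3$;
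- $w\Rightarrow z$, for $z\in Z$.

Build the gadget for $\theta$. Add a fresh live literal $p$ of type $u$, and a link from $p$ to $t$. Its *chain* consists of $p$ and the inner literals.

If $u$ comes from $B$, let $\mathrm{eff}=p$. Otherwise $u$ occurs in a mixed instance. Add a copy of that instance, the *trigger*, with $p$ at the position of $u$ and padding elsewhere. Let $\mathrm{eff}$ falsify the new literals of its live instance, and call the position of one of them *special*.

The formula $\phi_0$ makes the chain, $t$, $w$, and all of $Z$ false. It makes all old padding literals false, except that the one at the special position, if present, is true. There is exactly one initial state $s$ for each assignment $\alpha$ to $X$.

Call a candidate *clean* if it changes no old padding atom. In a clean candidate, the effect forces $p$, directly or through the trigger. So the chain is true, and the old gadget atoms form a model of $\theta\wedge t$.

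Conversely, every model of $\theta\wedge t$ arises in this way. Set the old atoms accordingly, with the chain true and the padding unchanged. Clone $\mathsf o$ to $\mathsf n$, and then impose $\mathrm{eff}$. This last step alters only new atoms of the trigger's padding predicates, and every instance of the trigger is satisfied at the position of $p$. Since $\theta\wedge t$ is satisfiable, $\mathrm{eff}$ is consistent.

The correspondence preserves $<_s$ in both directions, because all clean candidates change the chain and each gadget atom copies a literal of $\theta$. Moreover, any candidate below a clean one is clean. So clean outcomes correspond to the models of $\theta\wedge t$ that differ minimally from the initial assignment.

Let $G$ consist of $\neg w$ and, for each old padding atom, the literal saying that it has changed. Put $\hat\lambda=\lambda$. The bad outcomes are the clean ones in which $w$ is true.

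A minimal model with $w$ true has all of $Z$ true. It retains $\alpha$, since restoring $\alpha$ would violate no clause. It remains to show that this *saturated* model is minimal iff $\alpha$ fails.

If $\psi(\alpha,\beta)$ holds, keep $\alpha$ and $t$, and make $w$ false. Make $z_\lambda$ true iff $\lambda$ holds under $\alpha\cup\beta$, and $z_\kappa$ true iff the first two literals of $\kappa$ are false. This is a strictly smaller model.

If $\alpha$ fails, any model of $\theta\wedge t$ retaining $\alpha$ makes $z_\lambda$ true for all literals of some total assignment $\alpha\cup\beta$. That assignment falsifies a clause of $\psi$, which forces $w$ and hence all of $Z$. So the saturated model is minimal. This proves (a) and (b).

**Case 2: no old seed is dangerous.** Now $u$ is a new literal of a mixed instance $H$. We need two observations.

First, *all literals of $S$ are new*. Otherwise, a walk from $u$ into $S$ would contain an edge from a new literal to an old one. That edge comes from a mixed instance, so its target would be a dangerous old seed.

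Second, *a position that holds a dangerous literal in some instance contains all variables of its schema*. Suppose it omits a variable. Map that variable to $\mathsf n$ and all others to $\mathsf o$. This instance is mixed, and the position holds the collapse of the dangerous literal. Again we have a dangerous old seed.

All non-padding positions of gadget clauses hold literals with types in $S$. By the second observation, *in every instance of a gadget clause, the non-padding atoms are all old or all new*.

By splitting long clauses, construct a 3-CNF formula $\theta$ whose models project onto those of $(r\wedge t)\Rightarrow\psi(X,Y)$, where $r$ and $t$ are fresh variables. Build its gadget.

For each literal $\lambda$ over $X$, and for $\lambda=r$, add a copy of $H$. At the position of $u$ it has a fresh live literal $p_\lambda$. At one old position it has a fresh live literal, whose negation we call $\hat\lambda$. The rest is padding. Add a link from $p_\lambda$ to $\lambda$. The skeletons say
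$$\hat\lambda\Rightarrow p_\lambda\Rightarrow\dots\Rightarrow\lambda. \tag{1}$$
The *chain* of $\lambda$ consists of these literals except the last. Let $\phi_0$ assert $\hat r$ and falsify all old padding literals. Let $\mathrm{eff}$ assert $t$ and falsify all new padding literals. By the first observation, every literal of $\mathrm{eff}$ mentions the output. Put $G=\{\hat r\}$.

For models $\mu,\nu$ of $\theta$ and an assignment $\chi$ to the chain predicates, define an interpretation $[\mu,\nu,\chi]$ over $\{\mathsf o,\mathsf n\}$ as follows.

- All padding literals are false.
- Each non-padding gadget predicate has its $\mu$-value on its old atom and its $\nu$-value on all its new atoms.
- Each chain predicate has its $\chi$-value on all its atoms.

This is a model of $\Phi$ whenever the implications (1) hold under both $\chi\cup\mu$ and $\chi\cup\nu$. For gadget clauses, this follows from the separation of old and new atoms. For the other clauses, it follows because each contains at most one gadget predicate.

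To prove (a), take any $\alpha$. Choose $\mu\models\theta$ extending $\alpha$ with $r$ true and $t$ false. Let $\chi$ make the chains of $r$ and of the literals of $\alpha$ true, and all other chains false. The old part of $[\mu,\mu,\chi]$ is an initial state $s$. Choose $\nu\models\theta$ extending $\alpha$ with $r$ false and $t$ true. Obtain $\chi'$ from $\chi$ by making the chain of $r$ false. Then $[\mu,\nu,\chi']$ is a candidate, so $\mathrm{eff}$ is consistent.

This candidate changes old atoms only in the chain of $r$. Hence so does some outcome $J$. In $J$, all padding literals are false, and $\hat\lambda$ holds for each literal of $\alpha$. If $\hat r$ also held, the live atoms would give a model of $\theta$ satisfying $\alpha$, $r$, and $t$. For failing $\alpha$ that is impossible, so $J$ is bad.

To prove (b), let $J$ be a bad outcome from an initial state $s$. By the all-$\mathsf o$ instances, $s$ is the old part of some $[\mu,\mu,\chi]$ satisfying (1), with $r$ true in $\mu$. Let $\alpha$ be the restriction of $\mu$ to $X$. If $\alpha$ did not fail, some $\nu\models\theta$ would satisfy $\alpha$, $r$, and $t$. Then $[\mu,\nu,\chi]$ would be a candidate without changes, and every outcome would retain $\hat r$. So $\alpha$ fails.

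Finally, the predicate of $\hat\lambda$ does not occur in $\mathrm{eff}$, and it occurs in $\Phi$ only with the sign of $\neg\hat\lambda$. A minimal change therefore never turns $\hat\lambda$ from false to true. If $\hat\lambda$ holds in $J$, it holds in $s$, and (1) gives $\alpha\models\lambda$. □

**Proof of Theorem 2:** The upper bounds in case 1 were shown in the proof of Theorem 1. Those in case 2 are Theorems 1 and 2 of Hoffmann et al.

For the lower bounds in case 2, combine Lemmas 2 and 3. With $W=\emptyset$, the sequence $\pi$ is a plan iff $\forall X\exists Y\psi$ is true. For general $W$, a plan of length at most $b$ exists iff $\exists W\,\forall(X\setminus W)\,\exists Y\,\psi$ is true. These problems are $\Pi_2^p$-complete and $\Sigma_3^p$-complete, respectively.

For the lower bounds in case 1, take a DNF formula $\delta(X)$, and call $\alpha$ failing if it falsifies $\delta$. Treat $X$ as a set of nullary predicates without sorts. Let $\Phi$, $\phi_0$, and $\mathrm{eff}$ be empty, let $G$ be the set of terms of $\delta$, and put $\hat\lambda=\lambda$. This is an encoding over every language. Lemma 2 now gives reductions from $\forall X\,\delta$ and $\exists W\,\forall(X\setminus W)\,\delta$, which are coNP-complete and $\Sigma_2^p$-complete, respectively. □
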